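\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\allowdisplaybreaks

\title{Multilevel Sketching for Federated Learning:\\ Communication below the Square Root of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

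\begin{document}
\maketitle

\begin{abstract}
Sketching lets the clients of a federated system exchange short messages in place of $d$-dimensional gradients. For $L$-smooth and $\mu$-strongly convex losses, Song, Wang, Yu and Zhang proved that a sketch-and-de-sketch method reaches accuracy $\epsilon$ with $O(d(L/\mu)\log(1/\epsilon))$ words per client. We give a method that needs only
\[
\wt O\Big(\sum_{i=1}^d\min\big\{i,\sqrt{\lambda_i/\mu}\big\}\cdot\log(1/\epsilon)\Big)
\]
words per client, upload and download together. Here $\lambda_1\ge\cdots\ge\lambda_d$ are the eigenvalues of the average of the clients' smoothness matrices. Each client knows only its own matrix, and $L\cdot I$ is always a valid choice. The bound holds for non-quadratic losses and arbitrary heterogeneity. It can be polynomially smaller than $\sum_i\sqrt{\lambda_i/\mu}$, than the cutting-plane cost $d^2$, and than $\sqrt{L/\mu}$, all on the same instance. For convex losses we obtain a dimension-free bound, which is $\wt O(\epsilon^{-2/(\alpha+2)})$ when $\lambda_i=O(i^{-\alpha})$ with $\alpha>2$. Every word is a linear measurement, and the server only averages.
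\end{abstract}

\section{Introduction}

In federated learning, $N$ clients train one model while their data stay local. The model is large and the links are slow, so communication often decides the cost of training.

Song, Wang, Yu and Zhang~\cite{swyz23} address this with a shared random matrix $R$. Clients send $Rg$ in place of a gradient $g$, and they decode the average with $R^\top$. For $L$-smooth and $\mu$-strongly convex losses on $\R^d$, with $\kappa=L/\mu$, their best bound is $O(d\kappa\log(1/\epsilon))$ words per client. Messages get shorter and rounds get more numerous by the same factor, so the total is that of gradient descent.

Several ideas lower this total. Acceleration gives $d\sqrt\kappa$~\cite{lkqr20}, and cutting planes give $d^2$~\cite{tl87}, up to logarithms. If the curvature is bounded by a matrix $A$ with eigenvalues $\lambda_i$, shared sketches give $\tr(A)/\mu$, and Yue et al.~\cite{yzf+23} state the bound $\sum_i\sqrt{\lambda_i/\mu}$ for quadratic losses. Each of these bounds is at least $\min\{d^2,\sqrt{\lambda_1/\mu}\}$. This is so even if only a few directions are badly conditioned, as happens for linear models whose data covariance decays quickly. We are led to a question:
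\begin{center}
{\it Can one protocol pay the cutting-plane price in the stiff directions and the accelerated price in the others, when no party knows which directions are which?}
\end{center}

We show that it can. The $i$-th eigenvalue costs $\min\{i,\sqrt{\lambda_i/\mu}\}$ words, up to logarithms. The protocol learns no eigenvector, since a single one may use up the whole budget. It works in random subspaces of doubling dimensions. The smallest one absorbs the stiff directions and is searched by a cutting-plane method. Each larger one is visited half as often as the one before, and a visit adds one direction to the search space. Finding that direction requires solving a linear system, which we do by sketching and de-sketching sums of residuals.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Reference} & \textbf{Losses} & \textbf{Words per client} & \textbf{Example}\\ \hline
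Sketch and de-sketch~\cite{swyz23} & general & $d\kappa$ & $d^4$\\ \hline
CORE-GD~\cite{yzf+23} & general & $\tr(A)/\mu$ & $d^3$\\ \hline
Acceleration~\cite{lkqr20} & general & $d\sqrt\kappa$ & $d^{5/2}$\\ \hline
Cutting planes~\cite{tl87} & general & $d^2$ & $d^2$\\ \hline
CORE-AGD~\cite{yzf+23} & quadratic & $\sum_i\sqrt{\lambda_i/\mu}$ & $d^{3/2}$\\ \hline
Theorem~\ref{thm:sc_main} & general & $\sum_i\min\{i,\sqrt{\lambda_i/\mu}\}$ & $d$\\ \hline
\end{tabular}
\caption{Bounds for strongly convex losses that do not depend on $N$, with logarithms omitted. The example is $\lambda_i=\mu\max\{1,d^3/i^4\}$ and $L=\lambda_1$. In the last row each client knows a smoothness matrix of its own loss.}
\label{tab:compare}
\end{table}

{\bf Our contributions:}
\begin{itemize}
\item For strongly convex losses we prove the last row of Table~\ref{tab:compare}. Up to logarithms it is never larger than any other row. In the example it equals the cost of sending one vector. To our knowledge the bound is new even for quadratics.
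\item For convex losses we prove a dimension-free bound. It improves polynomially on the accelerated rate $\epsilon^{-1/2}$ when $\lambda_i=O(i^{-\alpha})$ with $\alpha>2$.
\item We develop two tools. One is a cutting-plane method whose search space grows while it runs. The other is a sketched conjugate gradient method that loses only a factor $1+1/h$ on each of $h$ scales.
\end{itemize}

\paragraph{Roadmap.} Section~\ref{sec:related} reviews earlier work and fixes notation. Section~\ref{sec:setup} gives the model, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:conv} its guarantees. Section~\ref{sec:conclusion} lists limitations. Complete proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Federated Learning.} Sketched updates were used in~\cite{rpu+20} and analyzed with a linear decoder in~\cite{swyz23}. Another line of work profits from having many clients. Independent compressors bring the upload per client down to $\wt O(d+d\sqrt{\kappa/N})$~\cite{lkqr20,hhy23}; see~\cite{cmr26} for compression in both directions. For least squares, $\wt O(Nd+d^2)$ words suffice in total~\cite{glp+24}. These bounds are at least $d$ per client, and for large $N$ they are incomparable with ours. Lower bounds in bits appear in~\cite{tl87,ak20}.

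\paragraph{Sketching and Spectral Decay.} The closest work is CORE~\cite{yzf+23}, together with its zeroth-order predecessor~\cite{yyfl23}. The latter treats general convex functions under a Lipschitz Hessian, with a term linear in $d$. It also notes that standard acceleration gives $\sqrt{d\tr(A)/\mu}$, which is at least $\sum_i\sqrt{\lambda_i/\mu}$. Related analyses are in~\cite{sil+24,opt26}. Local smoothness matrices were brought into compressed optimization by Safaryan, Hanzely and Richt\'arik~\cite{shr21}. Yarotsky~\cite{y25} accelerates stochastic gradient descent on power-law quadratics by using many time scales. Multilevel sketched preconditioners give fast linear solvers in~\cite{dmy24,ds25}, where the cost is running time.

\paragraph{Cutting Planes and Subspace Methods.} We build on several known ideas. Deflation by a random subspace is the Nystr\"om approximation~\cite{ftu23}. Splitting a vector across levels comes from subspace correction~\cite{x92}, and visiting blocks at rates proportional to the square root of their curvature comes from~\cite{aqry16}. Keeping a gradient orthogonal to the sum of the earlier ones is the conjugate gradient idea of Nemirovski and Yudin~\cite{ny83}. Noisy sums over dyadic intervals are used for private counting~\cite{dnpr10}. Soft cuts through the centroid of a log-concave density appear in corruption-robust search~\cite{pps22}. Our analysis also uses Kaczmarz projections~\cite{sv09}.

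\paragraph{Notations.} Let $[n]=\{1,\ldots,n\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P^\dagger$ for the pseudo-inverse. For $P\succeq0$, let $\|x\|_P^2=x^\top Px$ and $\ip{x}{y}_P=x^\top Py$. The $i$-th largest eigenvalue is $\lambda_i(P)$, taken to be zero when $i$ exceeds the size of $P$. The effective dimension at scale $\eta>0$ is $d_P(\eta):=\sum_i\min\{1,\lambda_i(P)/\eta\}$. A Gaussian sketch of size $m$ has independent $\mathcal N(0,1/m)$ entries. In our results, $\wt O$ hides the logarithms displayed in Appendix~\ref{app:main}.

\section{Problem Setup}\label{sec:setup}

Client $c\in[N]$ holds a differentiable loss $f_c:\R^d\to\R$, and the clients want to minimize
\[
f(w):=\frac1N\sum_{c=1}^Nf_c(w).
\]

\begin{assumption}\label{ass:f}
The function $f$ has a minimizer $w^*$, and $\mu\ge0$. Client $c$ knows a matrix $A_c\succeq0$ such that for all $x,y\in\R^d$,
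\[
\frac\mu2\|y-x\|^2\le f_c(y)-f_c(x)-\ip{\nabla f_c(x)}{y-x}\le\frac12\|y-x\|_{A_c}^2 .
\]
The average $A:=\frac1N\sum_cA_c$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_d$, with $\lambda_1\le L$.
\end{assumption}

The choice $A_c=LI$ is Assumption~3.1 of~\cite{swyz23}. For an $\ell_2$-regularized linear model whose scalar loss has second derivative in $[0,1]$, one can take $A_c$ to be $\mu I$ plus the second moment matrix of the local features. No party knows $A$, and the $f_c$ may differ arbitrarily. We write $f^*=f(w^*)$.

The parties share a random seed. As in~\cite{swyz23}, a word is a real number. We call a quantity \emph{public} if all clients know it. Each word that client $c$ sends has the form
\[
\ip{a}{\nabla f_c(x)}\qquad\text{or}\qquad\ip{a}{A_cx},
\]
with $a$ and $x$ public. The server returns the average, and we say that $\ip{a}{\nabla f(x)}$ or $\ip{a}{Ax}$ has been \emph{published}. Upload and download are therefore equal.

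\begin{definition}\label{def:W}
For $\gamma>0$, let
\[
\W(\gamma):=\sum_{i=1}^d\min\Big\{i,\ \sqrt{\lambda_i/\gamma},\ \lambda_i/\gamma\Big\}.
\]
\end{definition}

Note that $\W(\gamma/t)\le t\,\W(\gamma)$ for $t\ge1$. If $\mu>0$, then all $\lambda_i\ge\mu$, so $\W(\mu)=\sum_i\min\{i,\sqrt{\lambda_i/\mu}\}\ge d$. Apart from $L$ and $\mu$, the algorithm is told one number about the spectrum, an upper bound $\tau$ on $\W$.

\section{Our Algorithm}\label{sec:alg}

We describe the method for convex losses. The strongly convex case follows by restarts. The public inputs are a point $w^0$, a bound $D\ge\|w^0-w^*\|$, an accuracy $0<\epsilon\le LD^2/2$, and a number $\tau\ge\max\{1,\W(\epsilon/D^2)\}$.

Let $k=2^J$ be the least power of two with $k^2\ge256\tau$. A \emph{round} carries at most $k$ words per client, and longer messages are split over several rounds. Set
\begin{gather*}
\ell:=\log_2\frac{kLD^2}{\epsilon},\qquad T:=\lceil C_2kJ\ell\rceil,\qquad\Theta:=k\sqrt LD,\\
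\gamma_j:=\frac{4^{J-j}\epsilon}{256D^2},\quad m_j:=C_02^jk\quad(0\le j\le J),\qquad p_j:=\frac{256J\,2^{J-j}}{T}\quad(j\in[J]).
\end{gather*}
Here $C_0$ is the constant of Lemma~\ref{lem:cnw}, $C_1:=2+2C_0$, and $C_2\ge256$ and $C_3$ are absolute constants fixed in Appendix~\ref{app:phase}. Note that $k\ge16$, $J\le\ell$ and $\sum_jp_j\le1$.

\subsection{Multilevel Sketches}\label{sec:levels}

Let $S_j\in\R^{d\times m_j}$, for $0\le j\le J$, be independent Gaussian sketches of size $m_j$. The smallest one defines
\[
U:=S_0\big((S_0^\top AS_0)^\dagger\big)^{1/2},\qquad\Pi:=I-UU^\top A,\qquad A':=A\Pi .
\]
The map $\Pi$ removes the $A$-orthogonal projection onto the range of $S_0$. The others define, for $j\in[J]$,
\[
B_j:=[\,S_j\ \ S_{j-1}\,],\qquad M_j:=B_j^\top A'B_j+\gamma_jI .
\]
Publishing $S_0^\top AS_0$ makes $U$ public. The matrices $\Pi$, $A'$ and $M_j$ are never formed. For a public $x$, publishing the $m_0$ words $U^\top Ax$ makes $\Pi x$ public.

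\subsection{Cutting Planes in a Growing Subspace}

Algorithm~\ref{alg:main} runs in phases. A phase starts from a point with error at most $\Delta$ and tries to reach error $\Delta/2$. It keeps a public matrix $Q_t$ of search directions and a density $\pi_t$ on their coefficients.

\begin{algorithm}[!ht]
\caption{Multilevel sketching-based federated learning}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{MultilevelSketchingFL}{$w^0,D,\epsilon,\tau$}
\State $w\gets w^0$ and $\nu_0\gets\lceil\log_2(LD^2/\epsilon)\rceil$
\For{$\nu=\nu_0,\nu_0-1,\ldots,1$}
\State Repeat $2\nu_0$ times: $w\gets\textsc{Phase}(w,2^\nu\epsilon)$
\EndFor
\State \Return $w$
\EndProcedure
\Procedure{Phase}{$u_1,\Delta$}\Comment{After $C_3k\ell^6$ rounds, stop and return the latest $u_t$}
\State Draw fresh $S_0,\ldots,S_J$ and publish $S_0^\top AS_0$
\State $Q_1\gets[\,U\ \ 0\,]\in\R^{d\times(m_0+T)}$, and $\pi_1\gets$ the uniform density on $[-\Theta,\Theta]^{m_0+T}$
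\For{$t=1\to T$}
\State $\ov\theta_t\gets$ the mean of $\pi_t$, and $z_t\gets w^0+Q_t\ov\theta_t$
\State $x_t\gets\textsc{LineSearch}(u_t,z_t)$\Comment{$g_t:=\nabla f(x_t)$ is not published}
\State Publish $Q_t^\top g_t$\Comment{Zero columns cost nothing}
\State $\pi_{t+1}\propto\pi_te^{-\psi_t}$, where $\psi_t(\theta):=\max\{0,\,1-\frac4\Delta\ip{g_t}{Q_t(\ov\theta_t-\theta)}\}$
\State Draw $j_t=j$ with probability $p_j$ for $j\in[J]$, and $j_t=0$ otherwise
\State $q_t\gets0$
\If{$j_t=j\ge1$}
\State Publish $r=B_j^\top\Pi^\top g_t$, and let $s_t\gets\textsc{TreeSolve}(j,r)$
\State $\wh s_t\gets s_t/\|s_t\|_{M_j}$ (zero if $s_t=0$), and $q_t\gets\Pi B_j\wh s_t$
\EndIf
\State Publish $\beta_t=\ip{g_t}{q_t}$, and let $u_{t+1}\gets x_t-\beta_tq_t$
\State $Q_{t+1}\gets Q_t$ with column $m_0+t$ set to $q_t$
\EndFor
\State \Return $u_{T+1}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure $\textsc{LineSearch}(u,z)$ is bisection on $\phi(a):=f(u+a(z-u))$. If $\phi'(1)\le0$, it returns $z$. Otherwise it starts from $[a_0,a_1]=[0,1]$. The midpoint replaces $a_0$ if $\phi'\le0$ there, and replaces $a_1$ if not. Once $(a_1-a_0)\|z-u\|_A^2\le\Delta/8$, it returns $u+a_0(z-u)$. Each value of $\phi'$ costs one word, and so does $\|z-u\|_A^2$.

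\subsection{Linear Systems via Sketch and De-sketch}

The system $M_js=r$ has dimension about $2^jk$ and condition number $O(4^j)$. Plain conjugate gradient would spend about $4^jk$ words on it. Algorithm~\ref{alg:tree} spends $\wt O(2^jk)$. It sketches the sum of the residuals over each dyadic time interval, and the size of the sketch is proportional to the length of the interval.

\begin{algorithm}[!ht]
\caption{Sketched conjugate gradient on a dyadic tree}\label{alg:tree}
\begin{algorithmic}[1]
\Procedure{TreeSolve}{$j,r$}
\State $s\gets0$
\State Repeat $\lceil\log_4(T+1)\rceil$ times: publish $r'=r-M_js$, and let $s\gets s+\textsc{Pass}(j,r')$
\State \Return $s$
\EndProcedure
\Procedure{Pass}{$j,r$}
\State $h\gets j+5$ and $\mathcal Y\gets\{0\}$
\For{$t=1\to2^h$}
\State $y_t\gets\arg\min_{y\in\mathcal Y}\frac12y^\top M_jy-r^\top y$\Comment{$e_t:=M_jy_t-r$ is not published}
\For{each $i\in\{0,\ldots,h-1\}$ such that $2^i$ divides $t$}
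\State Draw a fresh Gaussian sketch $R$ with $b_i:=2C_1h^22^ik$ rows
\State Publish $RG$, where $G=e_{t-2^i+1}+\cdots+e_t$\Comment{Sketch}
\State $\mathcal Y\gets\mathcal Y+\operatorname{span}\{R^\top RG\}$\Comment{De-sketch}
\EndFor
\EndFor
\State \Return $y_{2^h}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis and Communication Complexity}\label{sec:conv}

Our main result concerns strongly convex losses.

\begin{theorem}[Informal version of Theorem~\ref{thm:sc}]\label{thm:sc_main}
Let Assumption~\ref{ass:f} hold with $\mu>0$. Algorithm~\ref{alg:main} with restarts gives all clients a point $w$ with $\E[f(w)-f^*]\le\epsilon$. The total communication is
\[
\wt O\Big(N\sum_{i=1}^d\min\big\{i,\sqrt{\lambda_i/\mu}\big\}\cdot\log\frac{f(w^0)-f^*}{\epsilon}\Big)\quad\text{words}.
\]
\end{theorem}

The corresponding bound of~\cite[Corollary~5.2 and Remark~5.5]{swyz23} has $d\kappa$ in place of the sum. Our method also suits a narrow channel. With $b\le\sqrt{\W(\mu)}$ words per message it takes $\wt O(\W(\mu)/b)$ rounds to halve the error, against $O(d\kappa/b)$ in~\cite{swyz23}. Heterogeneity causes no error floor.

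For convex losses the ambient dimension drops out.

\begin{theorem}[Informal version of Theorem~\ref{thm:cvx}]\label{thm:cvx_main}
Let Assumption~\ref{ass:f} hold with $\mu=0$, and let $\|w^0-w^*\|\le D$. Algorithm~\ref{alg:main} reaches expected error $O(\epsilon)$ with $\wt O\big(N(1+\W(\epsilon/D^2))\big)$ words in total.
\end{theorem}

\begin{proof}[Proof Sketch]
Up to a small remainder, $w^*-w^0$ is a vector in the range of $U$ plus one piece for each level. The piece of level $j$ has $M_j$-norm $O(2^{J-j}\sqrt\Delta)$. A visit to level $j$ decreases $f$, and in the analysis it also projects one direction out of that piece. Both kinds of progress are bounded, and visits occur at random times. Hence $\wt O(2^{J-j})$ visits make the inner product of the remaining piece with a typical $g_t$ much smaller than $\Delta$ in absolute value. The cuts are then nearly valid for one coefficient vector with $\wt O(k)$ relevant coordinates, and $\wt O(k)$ cuts halve the error. The cuts cost $\wt O(k^2)$ words. The visits cost $\sum_j\wt O(2^{J-j}\cdot2^jk)=\wt O(k^2)$ words as well.
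\end{proof}

\begin{corollary}\label{cor:power}
Let $\lambda_i\le Li^{-\alpha}$ for a constant $\alpha>1$, and let $K:=LD^2/\epsilon\ge2$. In any dimension, the number of words per client in Theorem~\ref{thm:cvx_main} is $\wt O(K^{1/\alpha})$ if $\alpha\le2$, and $\wt O(K^{2/(\alpha+2)})$ if $\alpha>2$.
\end{corollary}

\begin{proof}
For $\alpha\le2$, bound the $i$-th term of $\W(\epsilon/D^2)$ by $\sqrt Ki^{-\alpha/2}$ when $i\le K^{1/\alpha}$, and by $Ki^{-\alpha}$ otherwise. For $\alpha>2$, bound it by $i$ when $i\le K^{1/(\alpha+2)}$, and by $\sqrt Ki^{-\alpha/2}$ otherwise. Then sum over $i$.
\end{proof}

For $\alpha=4$ this is $\wt O(K^{1/3})$. The bounds of~\cite{swyz23} and of CORE-GD are $O(dK)$ and $O(K)$.

\begin{remark}[What an improvement would imply]
For $\mu>0$ we have $\W(\mu)\le(1+\ln d)\max_i\,i\cdot\min\{i,\sqrt{\lambda_i/\mu}\}$. Every instance on $\R^i$ with $\lambda_i$-smooth, $\mu$-strongly convex losses embeds in our class: add $\frac\mu2\|\cdot\|^2$ on the other coordinates and take $A_c=\operatorname{diag}(\lambda_1,\ldots,\lambda_d)$. So a polynomial improvement of Theorem~\ref{thm:sc_main} for any spectrum would beat both acceleration and cutting planes on unstructured instances with the same number of clients.
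\end{remark}

\begin{remark}[When the matrices are not given]
Suppose the $f_c$ are convex, and we are only promised that $f$ has some smoothness matrix $A\preceq LI$ with $\W(\gamma)\le\tau$. Then $NA$ is a smoothness matrix of every $f_c$. So client $c$ can choose, without communication, a valid $A_c\preceq NLI$ whose own value of $\W(\gamma)$ is at most $N\tau$. By Weyl's inequality, $\lambda_l(\frac1N\sum_cA_c)\le\max_c\lambda_i(A_c)$ for $N(i-1)<l\le Ni$. Hence the average has $\W(\gamma)\le N^4\tau$. For a constant number of clients, our bounds thus need only the existence of $A$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Shared sketches and an averaging server suffice to minimize a smooth strongly convex objective with about $\min\{i,\sqrt{\lambda_i/\mu}\}$ words for the $i$-th eigenvalue. Large eigenvalues enter only through their number and through logarithms.

The result has limits. We count real numbers, and we do not bound local computation, which includes the mean of a log-concave density. The logarithmic factors are large. We prove no lower bound, and we do not treat the privacy questions of~\cite{swyz23}. It remains open whether the same bound holds for many clients that can only evaluate gradients.

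\appendix
\section*{Appendix}

\paragraph{Roadmap.} Section~\ref{app:prelim} states the two results we import and three elementary facts. Section~\ref{app:sketch} proves the properties of the multilevel sketches. Section~\ref{app:tree} analyzes Algorithm~\ref{alg:tree}, and Section~\ref{app:phase} analyzes one phase. Section~\ref{app:main} proves the main theorems.

\section{Preliminary}\label{app:prelim}

\begin{lemma}[Gaussian case of {\cite[Theorem~1]{cnw16}}]\label{lem:cnw}
There is an absolute integer constant $C_0$ with the following property. Let $n\ge1$ be an integer, and let $Y\in\R^{d\times d}$ satisfy $\|Y\|\le1$ and $\|Y\|_F^2\le2n$. If $S\in\R^{d\times C_0n}$ is a Gaussian sketch of size $C_0n$, then $\|Y^\top SS^\top Y-Y^\top Y\|\le\frac12$ with probability at least $1-e^{-n}$.
\end{lemma}

\begin{lemma}[Gr\"unbaum's inequality, {\cite[Lemma~5.12]{lv07}}]\label{lem:grunbaum}
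Under a log-concave density on $\R^n$, every closed halfspace that contains the mean has probability at least $1/e$.
\end{lemma}

\begin{fact}\label{fact:noise}
Let $R$ be a Gaussian sketch with $b$ rows, let $G$ be a fixed vector, and let $\xi=R^\top RG-G$. Then $\E[\xi]=0$, and $\E\|\xi\|_P^2\le\frac2b\tr(P)\|G\|^2$ for every $P\succeq0$.
\end{fact}
\begin{proof}
The vector $R^\top RG$ is the average of $b$ independent copies of $\ip{a}{G}a$ with $a\sim\mathcal N(0,I)$. Each copy has mean $G$ and covariance $\|G\|^2I+GG^\top\preceq2\|G\|^2I$.
\end{proof}

\begin{fact}\label{fact:grad}
For all $x,y\in\R^d$, $|\ip{\nabla f(x)}{y}|\le\sqrt{2(f(x)-f^*)}\,\|y\|_A$.
\end{fact}
\begin{proof}
For every real $a$, $f^*\le f(x-ay)\le f(x)-a\ip{\nabla f(x)}{y}+\frac{a^2}2\|y\|_A^2$. Minimize over $a$.
\end{proof}

\begin{fact}\label{fact:profile}
For $0\le j\le J$, $d_A(\gamma_j)\le2^{j+1}k$.
\end{fact}
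\begin{proof}
We have $\W(\gamma_J)\le256\tau\le k^2$. Put $a=2^{J-j}\in[1,k]$ and $x_i=\lambda_i/\gamma_J$, so that $\gamma_j=a^2\gamma_J$. For $i>k$ we have $\min\{1,x_i/a^2\}\le\frac1a\min\{i,\sqrt{x_i},x_i\}$. Hence $d_A(\gamma_j)\le k+k^2/a\le2^{j+1}k$.
\end{proof}

\section{Properties of the Multilevel Sketches}\label{app:sketch}

\subsection{Deflation}

\begin{lemma}\label{lem:deflate}
For every $S_0$, each column of $U$ has $A$-norm at most $1$, and $0\preceq A'=\Pi^\top A\Pi\preceq A$. Moreover $A'S_0=0$, and $\|v\|_{A'}=\min_y\|v-S_0y\|_A$ for all $v$.
\end{lemma}
\begin{proof}
The matrix $U^\top AU$ is an orthogonal projector, which gives the first claim. The matrix $P_0:=A^{1/2}UU^\top A^{1/2}$ is the orthogonal projector onto the range of $A^{1/2}S_0$, and $A^{1/2}\Pi=(I-P_0)A^{1/2}$. So $A\Pi$ and $\Pi^\top A\Pi$ both equal $A^{1/2}(I-P_0)A^{1/2}$. The other claims follow from this formula.
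\end{proof}

\subsection{Spectrum and Decomposition}

\begin{lemma}\label{lem:good}
Let $v:=w^*-w^0$ and $\Lambda:=16\gamma_0$. With probability at least $7/8$ over $S_0,\ldots,S_J$, both of the following hold.
\begin{enumerate}
\item For all $j\in[J]$ and all integers $i\ge0$, we have $4^{-(j+2)}\Lambda I\preceq M_j\preceq\Lambda I$ and $d_{M_j}(4^{-i}\Lambda)\le C_12^ik$.
\item There are vectors $\rho_1,\ldots,\rho_J$ and $v_{\rm rem}$ such that
\[
v=UU^\top Av+\sum_{j=1}^J\Pi B_j\rho_j+v_{\rm rem},\qquad\|\rho_j\|_{M_j}^2\le\frac{4^{J-j}\epsilon}8,\qquad\|v_{\rm rem}\|_A^2\le\frac\epsilon{128}.
\]
\end{enumerate}
\end{lemma}

We call the sketches \emph{good} when both statements hold.

\begin{proof}
Fix $j$. Let $P=A$ if $j=0$. If $j\ge1$, condition on $S_0$ and let $P=A'$. The matrix $Y=P^{1/2}(P+\gamma_jI)^{-1/2}$ has $\|Y\|\le1$ and $\|Y\|_F^2\le d_A(\gamma_j)\le2^{j+1}k$. By Lemma~\ref{lem:cnw}, except with probability $e^{-2^jk}$,
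\begin{align}\label{eq:embed}
-\tfrac12(P+\gamma_jI)\preceq P^{1/2}S_jS_j^\top P^{1/2}-P\preceq\tfrac12(P+\gamma_jI).
\end{align}
Since $k\ge16$, these failure probabilities sum to less than $1/8$. Assume~\eqref{eq:embed} for all $j$. The formula for the optimal value of ridge regression gives, for every $x$,
\begin{align}\label{eq:ridge}
\min_y\big\{\|x-S_jy\|_P^2+\gamma_j\|y\|^2\big\}
=\gamma_j\,x^\top P^{1/2}\big(P^{1/2}S_jS_j^\top P^{1/2}+\gamma_jI\big)^{-1}P^{1/2}x\le2\gamma_j\|x\|^2 .
\end{align}
For $j=0$, this and Lemma~\ref{lem:deflate} give $A'\preceq2\gamma_0I$.

{\bf Part 1.} Add the upper bounds in~\eqref{eq:embed} for $j$ and $j-1$. When $j=1$, use $A'S_0=0$ in place of the second. Since $\gamma_{j-1}=4\gamma_j$, we get $A'^{1/2}B_jB_j^\top A'^{1/2}\preceq3A'+\frac52\gamma_jI$. The left side has the same nonzero eigenvalues as $B_j^\top A'B_j$. Hence
\[
\gamma_j\le\lambda_l(M_j)\le3\lambda_l(A')+4\gamma_j\qquad\text{for }l\le n_j:=m_j+m_{j-1}.
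\]
The first claim follows, because $\gamma_j=4^{-(j+2)}\Lambda$ and $6\gamma_0+4\gamma_j\le\Lambda$. Next, $n_j\le2C_02^jk$, which proves the second claim for $i>j$. For $i\le j$ we have $4^{-i}\Lambda=16\gamma_i$, so
\[
d_{M_j}(4^{-i}\Lambda)\le d_A(\gamma_i)+n_j\gamma_j/\gamma_i\le2^{i+1}k+2C_02^jk\cdot4^{i-j}\le C_12^ik .
\]

{\bf Part 2.} For $j\ge1$, let $y_j$ attain the minimum in~\eqref{eq:ridge} at $x=v$, and let $y_0=0$. Then
\[
\|v-S_jy_j\|_{A'}^2+\gamma_j\|y_j\|^2\le2\gamma_jD^2\qquad\text{for all }0\le j\le J,
\]
where the case $j=0$ uses $A'\preceq2\gamma_0I$. Put $\rho_j:=(y_j,-y_{j-1})$ and $v_{\rm rem}:=\Pi(v-S_Jy_J)$. The sum $\sum_jB_j\rho_j$ telescopes to $S_Jy_J$, and $v=UU^\top Av+\Pi v$. This proves the identity. Since $B_j\rho_j=(v-S_{j-1}y_{j-1})-(v-S_jy_j)$,
\[
\|\rho_j\|_{M_j}^2=\|B_j\rho_j\|_{A'}^2+\gamma_j\|y_j\|^2+\gamma_j\|y_{j-1}\|^2\le4(\gamma_j+\gamma_{j-1})D^2=20\gamma_jD^2\le\frac{4^{J-j}\epsilon}8 .
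\]
Finally, $\|v_{\rm rem}\|_A^2=\|v-S_Jy_J\|_{A'}^2\le2\gamma_JD^2=\epsilon/128$.
\end{proof}

\section{Analysis of Convergence: Linear Systems}\label{app:tree}

In this section we fix $j\in[J]$ and write $M=M_j$ and $B=B_j$.

\subsection{Bounding the Error}

\begin{lemma}\label{lem:tree}
Fix good sketches and a vector $r$. The output $s$ of $\textsc{TreeSolve}(j,r)$ satisfies
\[
\E\|s-M^{-1}r\|_M^2\le\frac1{T+1}\|M^{-1}r\|_M^2 .
\]
\end{lemma}
\begin{proof}
Consider one call of \textsc{Pass} with input $r$, and let $\mathcal E_t:=\|y_t-M^{-1}r\|_M^2=\|e_t\|_{M^{-1}}^2$. It suffices to prove $\E[\mathcal E_{2^h}]\le\mathcal E_1/4$. Indeed, each pass of \textsc{TreeSolve} is run on the current residual, so it then divides the expected squared error by $4$.

The residual $e_t$ is orthogonal to the space $\mathcal Y$ held at the start of step $t$. For $t'\le t$ this space contains $y_t-y_{t'}=M^{-1}(e_t-e_{t'})$. Therefore
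\begin{align}\label{eq:orth}
\ip{e_{t'}}{e_t}_{M^{-1}}=\mathcal E_t\qquad\text{and}\qquad\|e_{t'}-e_t\|_{M^{-1}}^2=\mathcal E_{t'}-\mathcal E_t\qquad(t'\le t).
\end{align}
In particular $\mathcal E_t$ is nonincreasing, and all residuals are bounded. For an interval $I$ let $G_I:=\sum_{t\in I}e_t$. Let $V_i$ be the sum of $\E\|G_I\|^2$ over the $2^{h-i}$ dyadic intervals $I\subseteq[2^h]$ of length $2^i$. Lemma~\ref{lem:good} and the choice of $b_i$ give
\begin{align}\label{eq:batch}
\frac2{b_i}\,d_M(4^{-i}\Lambda)\le\frac1{h^2}.
\end{align}

{\bf The leaves.} After step $t$, the space $\mathcal Y$ contains $y_t-\frac1{2\Lambda}R^\top Re_t$, where $R$ has $b_0$ rows. Since $\tr(M)=\Lambda d_M(\Lambda)$, Fact~\ref{fact:noise} and~\eqref{eq:batch} give $\E\|R^\top Re_t\|_M^2\le2\Lambda\E\|e_t\|^2$. Define $\mathcal E_{2^h+1}$ by the final space. Then for all $t\in[2^h]$,
\[
\E[\mathcal E_{t+1}]\le\E[\mathcal E_t]-\frac1\Lambda\E\|e_t\|^2+\frac1{2\Lambda}\E\|e_t\|^2 .
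\]
Summing over $t$ yields $V_0\le2\Lambda\mathcal E_1$.

{\bf Merging two siblings.} Let $I=(t-2^i,t]$ and $I'=(t,t+2^i]$ be the halves of a dyadic interval. At step $t$ the vector $R^\top RG_I=G_I+\xi$ enters $\mathcal Y$. All later residuals are orthogonal to it, so $\ip{G_I}{G_{I'}}=-\ip{\xi}{G_{I'}}$. The vector $G_{I'}$ depends on $\xi$, so this term need not have mean zero.

Put $\eta:=4^{-i}\Lambda$. Let $P_+$ be the spectral projector of $M$ for the eigenvalues above $\eta$, and let $P_-$ be the complementary projector. The residual $e_t$ is fixed before $R$ is drawn, so $\E\ip{P_-\xi}{e_t}=0$. Thus
\[
\E\ip{\xi}{G_{I'}}=\E\ip{P_+\xi}{G_{I'}}+\E\ip{P_-\xi}{G_{I'}-2^ie_t}.
\]
By~\eqref{eq:orth} and the triangle inequality, $\|G_{I'}-2^ie_t\|_{M^{-1}}^2\le4^i(\mathcal E_t-\mathcal E_{t+2^i})$. Young's inequality now gives
\[
2\E\ip{G_I}{G_{I'}}\le h\,\E\Big[\|P_+\xi\|^2+\frac1\eta\|P_-\xi\|_M^2\Big]+\frac1h\E\Big[\|G_{I'}\|^2+\Lambda(\mathcal E_t-\mathcal E_{t+2^i})\Big].
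\]
The matrix $P_++\eta^{-1}P_-MP_-$ has trace $d_M(\eta)$. By Fact~\ref{fact:noise} and~\eqref{eq:batch}, the first term on the right is at most $\frac1h\E\|G_I\|^2$. We sum over all pairs of siblings of length $2^i$. The decrements of $\mathcal E$ are over disjoint intervals, so they add up to at most $\mathcal E_1$. We obtain
\[
V_{i+1}+\Lambda\mathcal E_1\le\Big(1+\frac1h\Big)(V_i+\Lambda\mathcal E_1),
\]
and hence $V_h\le3e\Lambda\mathcal E_1\le9\Lambda\mathcal E_1$.

{\bf The root.} By~\eqref{eq:orth}, $\|G_{[2^h]}\|_{M^{-1}}^2=\sum_{t,t'}\mathcal E_{\max\{t,t'\}}\ge4^h\mathcal E_{2^h}$. Also $M^{-1}\preceq4^{j+2}\Lambda^{-1}I$. With $h=j+5$ we conclude that $\E[\mathcal E_{2^h}]\le9\cdot4^{j+2-h}\mathcal E_1\le\mathcal E_1/4$.
\end{proof}

\subsection{Bounding the Communication}

\begin{lemma}\label{lem:tree_cost}
For any sketches, $\textsc{TreeSolve}(j,r)$ takes $O(2^j\ell^4)$ rounds. Within this bound $s$, $\Pi Bs$ and $\|s\|_M$ become public.
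\end{lemma}
\begin{proof}
A pass adds at most $2^{h+1}\le64k$ public directions to $\mathcal Y$. For each new direction $y$ we make $\Pi By$ public, with $m_0$ words. We then publish $\ip{\Pi By}{A\Pi By'}$ for all directions $y'$ added so far, including $y$. This takes $O(1)$ rounds and determines the Gram matrix of the directions with respect to $M$. So every client can compute $y_t$ and $\Pi By_t$ on its own.

For an interval $I$, let $y_I:=\sum_{t\in I}y_t$. Then
\[
RG_I=RB^\top A(\Pi By_I)+R(\gamma_jy_I-|I|r).
\]
The second term is public. The first costs $b_i$ words, that is, $O(h^22^i)$ rounds. There are $2^{h-i}$ intervals of length $2^i$, so a pass takes $O(h^32^h)=O(\ell^32^j)$ rounds. Publishing $r-Ms$ takes $O(2^j)$ rounds, and $\|s\|_M$ costs one word. There are $O(\log T)=O(\ell)$ passes.
\end{proof}

\section{Analysis of Convergence: One Phase}\label{app:phase}

\subsection{Descent}

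\begin{lemma}\label{lem:descent}
For all inputs and all outcomes of the randomness, every column of $Q_t$ has $A$-norm at most $1$, and
\[
f(x_t)\le f(u_t),\qquad\ip{g_t}{z_t-x_t}\ge-\Delta/8,\qquad f(u_{t+1})\le f(x_t)-\beta_t^2/2 .
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:deflate} covers the columns of $U$. If $j_t=j\ge1$, then $\|q_t\|_A=\|B_j\wh s_t\|_{A'}\le\|\wh s_t\|_{M_j}\le1$. Smoothness then gives $f(u_{t+1})\le f(x_t)-\beta_t^2+\beta_t^2/2$.

If the line search returns $z_t$, then $\phi'(1)\le0$, and the first two inequalities are immediate. Otherwise it maintains $\phi'(a_1)>0$, and either $a_0=0$ or $\phi'(a_0)\le0$. By convexity $\phi(a_0)\le\phi(0)$. The derivative $\phi'$ is Lipschitz with constant $\|z_t-u_t\|_A^2$, so $\phi'(a_0)\ge-\Delta/8$ at termination. Hence $\ip{g_t}{z_t-x_t}=(1-a_0)\phi'(a_0)\ge-\Delta/8$.
\end{proof}

In the next two subsections we ignore the cap on the number of rounds. We fix good sketches, and we assume that $\|w^0-w^*\|\le D$, $\Delta\ge\epsilon$ and $f(u_1)-f^*\le\Delta$. Lemma~\ref{lem:descent} and Fact~\ref{fact:grad} then give
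\begin{align}\label{eq:energy}
\sum_{t=1}^T\beta_t^2\le2\Delta\qquad\text{and}\qquad|\ip{g_t}{y}|\le\sqrt{2\Delta}\,\|y\|_A\quad\text{for all }t,y .
\end{align}

\subsection{A Comparator in the Growing Subspace}

The following vectors are used only in the analysis. Let $\rho_{1,j}:=\rho_j$ be as in Lemma~\ref{lem:good}. If $j_t=j\ge1$, put
\[
\omega_t:=\ip{\wh s_t}{\rho_{t,j}}_{M_j},\qquad\rho_{t+1,j}:=\rho_{t,j}-\omega_t\wh s_t .
\]
For $j\ne j_t$ put $\rho_{t+1,j}:=\rho_{t,j}$, and let $\omega_t:=0$ if $j_t=0$. Each update is an $M_j$-orthogonal projection, and it lowers $\|\rho_{t,j}\|_{M_j}^2$ by $\omega_t^2$. With $H_j:=2^{J-j}\sqrt{\epsilon/8}$ we thus have
\begin{align}\label{eq:kaczmarz}
\|\rho_{t,j}\|_{M_j}\le H_j\qquad\text{and}\qquad\sum_{t:j_t=j}\omega_t^2\le H_j^2 .
\end{align}
Define the comparator $\theta^*:=(U^\top Av,\omega_1,\ldots,\omega_T)$. Its first $m_0$ entries are at most $\|v\|_A\le\sqrt LD$ in absolute value, and the others are at most $k\sqrt\epsilon$. So $\theta^*\in[-\Theta,\Theta]^{m_0+T}$. The matrix $Q_t$ contains only the directions found before step $t$. By Part~2 of Lemma~\ref{lem:good},
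\begin{align}\label{eq:gap}
v-Q_t\theta^*=v_{\rm rem}+\sum_{j=1}^J\Pi B_j\rho_{t,j}.
\end{align}
Let $r_{t,j}:=B_j^\top\Pi^\top g_t$ for all $j\in[J]$, and let $\err_t:=\sum_{j=1}^J|\ip{r_{t,j}}{\rho_{t,j}}|$.

\begin{lemma}\label{lem:err}
We have $\E\big[\sum_{t=1}^T\err_t\big]\le T\Delta/256$.
\end{lemma}
\begin{proof}
Fix $j$, write $M=M_j$, and consider a step with $j_t=j$. Since $\beta_t=\ip{r_{t,j}}{\wh s_t}$, we can write
\[
M^{-1}r_{t,j}=\beta_t\wh s_t+\zeta_t\qquad\text{with}\qquad\ip{\wh s_t}{\zeta_t}_M=0 .
\]
The vector $\beta_t\wh s_t$ is the multiple of $s_t$ closest to $M^{-1}r_{t,j}$, so $\|\zeta_t\|_M\le\|s_t-M^{-1}r_{t,j}\|_M$. Let $\E_t$ denote expectation over the call of \textsc{TreeSolve} in this step. Lemma~\ref{lem:tree} gives
\[
(T+1)\E_t\|\zeta_t\|_M^2\le\|M^{-1}r_{t,j}\|_M^2=\E_t\big[\beta_t^2+\|\zeta_t\|_M^2\big].
\]
That is, $T\,\E_t\|\zeta_t\|_M^2\le\E_t[\beta_t^2]$. By Cauchy--Schwarz and~\eqref{eq:energy},
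\[
\E\sum_{t:j_t=j}\|\zeta_t\|_M\le\Big(T\,\E\sum_{t:j_t=j}\|\zeta_t\|_M^2\Big)^{1/2}\le\sqrt{2\Delta}.
\]
Now $\ip{r_{t,j}}{\rho_{t,j}}=\beta_t\omega_t+\ip{\zeta_t}{\rho_{t,j}}_M$. By~\eqref{eq:energy} and~\eqref{eq:kaczmarz}, $\sum_{t:j_t=j}|\beta_t\omega_t|\le\sqrt{2\Delta}H_j$. Therefore
\[
\E\sum_{t:j_t=j}|\ip{r_{t,j}}{\rho_{t,j}}|\le2\sqrt{2\Delta}\,H_j\le2^{J-j}\Delta .
\]
Both $r_{t,j}$ and $\rho_{t,j}$ are determined before $j_t$ is drawn. So the left side equals $p_j\E\sum_{t=1}^T|\ip{r_{t,j}}{\rho_{t,j}}|$. Hence level $j$ contributes at most $2^{J-j}\Delta/p_j=T\Delta/(256J)$ to $\E\sum_t\err_t$. Sum over $j$.
\end{proof}

\subsection{The Volume Argument}

\begin{lemma}\label{lem:volume}
If $C_2$ is a large enough absolute constant, then $\Pr[f(u_{T+1})-f^*>\Delta/2]\le1/8$.
\end{lemma}
\begin{proof}
Let $Z:=\int\exp(-\sum_{t=1}^T\psi_t(\theta))\,\pi_1(\theta)\,d\theta$. We bound $Z$ from both sides for each fixed outcome of the phase. So it does not matter that $\theta^*$ depends on the whole run.

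{\bf Upper bound.} Each $\psi_t$ is convex, so each $\pi_t$ is log-concave. We have $\psi_t\ge0$ everywhere, and $\psi_t\ge1$ on the set where $\ip{g_t}{Q_t(\ov\theta_t-\theta)}\le0$. This set is the whole space or a closed halfspace containing $\ov\theta_t$. By Lemma~\ref{lem:grunbaum},
\[
\int e^{-\psi_t}\pi_t\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.
\]
The number $Z$ is the product of these $T$ integrals, so $Z\le e^{-T/4}$.

{\bf Lower bound.} Call a coordinate \emph{active} if it is among the first $m_0$, or if it is $m_0+t$ for a step with $j_t\ge1$. Let $n$ be the number of active coordinates. Then $\E[n]\le m_0+256Jk\le(C_0+256)kJ$. The functions $\psi_t$ do not depend on the other coordinates. Put
\[
\delta:=\frac{\sqrt\epsilon}{12T(m_0+T)\Theta}.
\]
Restrict each active coordinate to a subinterval of $[-\Theta,\Theta]$ of length $2\delta\Theta$ that contains the corresponding entry of $\theta^*$. The resulting box has $\pi_1$-measure $\delta^n$. For $\theta$ in the box, Lemma~\ref{lem:descent} and~\eqref{eq:energy} give
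\[
\sum_{t=1}^T|\psi_t(\theta)-\psi_t(\theta^*)|\le T\cdot\frac4\Delta\cdot\sqrt{2\Delta}\cdot(m_0+T)\cdot2\delta\Theta\le1 .
\]
Hence $Z\ge\delta^n\exp(-1-\sum_t\psi_t(\theta^*))$. Comparing the two bounds,
\begin{align}\label{eq:regret}
\frac T4\le\sum_{t=1}^T\psi_t(\theta^*)+1+n\ln(1/\delta).
\end{align}

{\bf Putting things together.} Suppose $f(u_{T+1})-f^*>\Delta/2$. By Lemma~\ref{lem:descent} and convexity, $\ip{g_t}{x_t-w^*}\ge f(x_t)-f^*>\Delta/2$ for all $t$. Also $|\ip{g_t}{v_{\rm rem}}|\le\sqrt{2\Delta\epsilon/128}\le\Delta/8$. Using~\eqref{eq:gap},
\begin{align*}
\ip{g_t}{Q_t(\ov\theta_t-\theta^*)}
&=\ip{g_t}{z_t-x_t}+\ip{g_t}{x_t-w^*}+\ip{g_t}{v-Q_t\theta^*}\\
&\ge-\frac\Delta8+\frac\Delta2-\frac\Delta8-\err_t=\frac\Delta4-\err_t .
\end{align*}
So $\psi_t(\theta^*)\le4\err_t/\Delta$. By~\eqref{eq:regret}, the nonnegative random variable
\[
X:=\frac4\Delta\sum_{t=1}^T\err_t+1+n\ln(1/\delta)
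\]
is then at least $T/4$.

By Lemma~\ref{lem:err}, the first term of $X$ has mean at most $T/64$. Next, $\ln(1/\delta)=O(\ell+\ln C_2)$, with an implied constant that does not depend on $C_2$. Since $T\ge C_2kJ\ell$, a large enough $C_2$ gives $1+\E[n]\ln(1/\delta)\le T/64$. Thus $\E[X]\le T/32$, and Markov's inequality gives $\Pr[X\ge T/4]\le1/8$.
\end{proof}

\subsection{Success Probability of a Phase}

\begin{lemma}\label{lem:phase}
Let $\|w^0-w^*\|\le D$, and let $C_3$ be a large enough absolute constant. Consider a call $\textsc{Phase}(u_1,\Delta)$ made by Algorithm~\ref{alg:main}, and condition on the past. If $f(u_1)-f^*\le\Delta$, then the returned point has error at most $\Delta/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
We first bound the expected number of rounds of the phase without the cap. Publishing $S_0^\top AS_0$ takes $O(k)$ rounds.

For the line search, note that $\|z_t-w^0\|_A\le(m_0+T)\Theta$ and that $x_t$ lies between $u_t$ and $z_t$. Also $\|u_{t+1}-x_t\|_A\le|\beta_t|\le\sqrt{2(f(w^0)-f^*)}\le\sqrt LD$. The whole algorithm makes $O(T\ell^2)$ steps. By induction over them, $\|z_t-u_t\|_A=O(T\ell^2\Theta)$ at all times. As $\Delta\ge\epsilon$, a line search takes $O(\ell)$ rounds.

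Publishing $Q_t^\top g_t$ and $\beta_t$ takes $O(1+n/k)$ rounds, which is $O(\ell)$ in expectation. So far the $T$ steps cost $O(T\ell)=O(k\ell^3)$ rounds.

When $j_t=j\ge1$, we have $r=B_j^\top g_t-B_j^\top AU(U^\top g_t)$, and $U^\top g_t$ is already public. So $r$ is published in $O(2^j)$ rounds. By Lemma~\ref{lem:tree_cost}, the expected cost of all such steps is $\sum_jTp_j\cdot O(2^j\ell^4)=O(kJ^2\ell^4)=O(k\ell^6)$ rounds.

By Markov's inequality, a large enough $C_3$ makes the cap bind with probability at most $1/8$. The sketches fail to be good with probability at most $1/8$. Given good sketches, the uncapped phase fails with probability at most $1/8$, by Lemma~\ref{lem:volume}. The sum of these is less than $1/2$.
\end{proof}

\section{Communication Complexity}\label{app:main}

\subsection{Main Result: Convex Case}

\begin{theorem}[Formal version of Theorem~\ref{thm:cvx_main}]\label{thm:cvx}
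Let Assumption~\ref{ass:f} hold with $\mu\ge0$. Let $0<\epsilon\le LD^2/2$ and $\tau\ge1$. Algorithm~\ref{alg:main} always returns a public point $w$ with $f(w)\le f(w^0)$. It uses $O(\sqrt\tau\log^8(\tau LD^2/\epsilon))$ rounds of $O(\sqrt\tau)$ words per client, and hence
\[
O\big(N\tau\log^8(\tau LD^2/\epsilon)\big)
\]
words in total. If $\|w^0-w^*\|\le D$ and $\tau\ge\W(\epsilon/D^2)$, then
\[
\Pr[f(w)-f^*>\epsilon]\le\frac\epsilon{LD^2}\qquad\text{and}\qquad\E[f(w)-f^*]\le2\epsilon .
\]
\end{theorem}
\begin{proof}
The value of $f$ never increases, by Lemma~\ref{lem:descent}. There are $2\nu_0^2=O(\ell^2)$ phases, each with at most $C_3k\ell^6$ rounds. The communication bound follows from $k=O(\sqrt\tau)$ and $\ell=O(\log(\tau LD^2/\epsilon))$.

Now assume the two further conditions. The initial error is at most $LD^2/2\le2^{\nu_0}\epsilon$. Suppose the error is at most $2^\nu\epsilon$ when the loop reaches $\nu$. By Lemma~\ref{lem:phase} and monotonicity, it is at most $2^{\nu-1}\epsilon$ after the $2\nu_0$ repetitions, except with probability $4^{-\nu_0}$. So the final error exceeds $\epsilon$ with probability at most $\nu_04^{-\nu_0}\le2^{-\nu_0}\le\epsilon/(LD^2)$. In that event it is still at most $LD^2/2$, which gives the bound in expectation.
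\end{proof}

\subsection{Main Result: Strongly-convex Case}

\begin{theorem}[Formal version of Theorem~\ref{thm:sc_main}]\label{thm:sc}
Let Assumption~\ref{ass:f} hold with $\mu>0$, and let $\kappa=L/\mu$. Suppose the clients know $\mu$, $L$ and a number $\tau\ge\sum_{i=1}^d\min\{i,\sqrt{\lambda_i/\mu}\}$. There is a protocol that runs in epochs and holds, after $t$ epochs, a public point $w^t$ with
\[
\E[f(w^t)-f^*]\le2^{-t}(f(w^0)-f^*).
\]
An epoch takes $O(\sqrt\tau\log^9(2\tau\kappa))$ rounds of $O(\sqrt\tau)$ words per client. Hence, for $0<\epsilon\le(f(w^0)-f^*)/2$, expected error $\epsilon$ costs
\[
O\Big(N\tau\log^9(2\tau\kappa)\log\frac{f(w^0)-f^*}\epsilon\Big)
\]
words in total.
\end{theorem}
\begin{proof}
An epoch that starts at $w$ first publishes $g=\nabla f(w)$, which takes $d\le\tau$ words. If $g=0$, it keeps $w$. Otherwise it sets $D=\|g\|/\mu$, so that $\|w-w^*\|\le D$. It then repeats the following $n=\lceil\log_4(4\kappa)\rceil$ times. Run Algorithm~\ref{alg:main} from the current point with distance bound $D$, accuracy $\mu D^2/8$ and spectral bound $8\tau\ge\W(\mu/8)$. Then halve $D$. The communication bound follows from Theorem~\ref{thm:cvx}.

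Suppose a run starts with a valid $D$. By Theorem~\ref{thm:cvx}, its error is at most $\mu D^2/8$, except with probability $1/(8\kappa)$. By strong convexity its output is then within $D/2$ of $w^*$, so the next distance bound is valid too. Since $n\le2+\log_4\kappa\le2\kappa$, all $n$ runs succeed with probability at least $3/4$. In that case the final error is at most
\[
\frac\mu2\cdot4^{-n}\cdot\frac{\|g\|^2}{\mu^2}\le\frac{\|g\|^2}{8L}\le\frac14(f(w)-f^*),
\]
where the last step is Fact~\ref{fact:grad} with $y=g$. In every case the error does not increase. So an epoch multiplies the expected error by at most $\frac14+\frac14=\frac12$.
\end{proof}

\end{document}
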